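\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[UMD, type 2 and Riesz transforms on the discrete cube]
{UMD and type 2 are necessary but not sufficient for the Riesz estimate
from above on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanisvili and Volberg asked for which Banach spaces $X$ the Riesz transforms on
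the Hamming cube satisfy dimension independent estimates in $L^p(X)$,
$1<p<\infty$. We show that the estimate from above forces $p\ge2$ and forces $X$
to be a UMD space of type $2$. These conditions are sufficient if $X$ is a Banach
lattice or has Pisier's property $(\alpha)$. In general they are not: we construct
a UMD space of type $2$ in which the estimate from above fails for every $p$. Its
dual is a UMD space of co-type $2$ in which the estimate from below fails for
every $p$, although that estimate holds in all UMD spaces of co-type $2$ with
property $(\alpha)$.
\end{abstract}

\subjclass[2020]{46B09; 46B07; 42B20; 60E15}
\keywords{Riesz transforms; Hamming cube; UMD spaces; type and co-type;
property $(\alpha)$}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $Q_n=\{-1,1\}^n$, with the uniform probability, and let $X$ be a real Banach
space. Write $\eps^{(i)}$ for the point obtained from $\eps\in Q_n$ by changing
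the sign of the $i$-th coordinate. For $f:Q_n\to X$ put
$$
D_if(\eps)=\frac{f(\eps)-f(\eps^{(i)})}2,\qquad
\Delta=\sum_{i=1}^nD_i,\qquad P_t=e^{-t\Delta}.
$$
Our Laplacian is nonnegative: it multiplies the Walsh function
$w_A=\prod_{i\in A}\eps_i$ by $|A|$. Its negative powers are taken to vanish on
constants. The gradient is
$$
\nabla f(\eps,\delta)=\sum_{i=1}^n\delta_iD_if(\eps),
$$
where $\delta_i$ are independent Rademacher variables. The norm $\|\cdot\|_p$ is
the $L^p$ norm with respect to all random variables present, and $p'=p/(p-1)$.

We compare $\|\nabla f\|_p$ with $\|\Delta^{1/2}f\|_p$, with constants independent
of $n$. In Gauss space the corresponding quantities are equivalent for every UMD
space and every $1<p<\infty$, by a theorem of Pisier \cite{P88}. On the cube we
determine when the first is dominated by the second, provided that $X$ has
property $(\alpha)$. We then show by a counterexample that the answer is false
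without this proviso. The statements are in Section \ref{results}.

\section{A formula with random times}
\label{formula}

Recall that $X$ is a UMD space if for $1<p<\infty$ there is $\beta=\beta_{p,X}$
such that $\|\sum c_id_i\|_p\le\beta\|\sum d_i\|_p$ for all $X$-valued martingale
differences $d_i$ and all numbers $|c_i|\le1$.

Let $\tau_1,\dots,\tau_n$ be independent standard exponential variables,
independent of $\eps$ and $\delta$. Let $\cE_t$ be the random operator that
averages over all variables $\eps_l$ with $\tau_l<t$. For $g:Q_n\to X$ put
\begin{equation}
\label{Z}
d_i=D_i\cE_{\tau_i}g,\qquad Z_i(t)=e^tD_iP_tg .
\end{equation}
For fixed $\tau$, the functions $d_i$, listed in the order of decreasing $\tau_i$,
are the martingale differences of $g-\bE g$. On Walsh functions, $\cE_t$ keeps
$w_A$ if $\min_{l\in A}\tau_l\ge t$ and kills it otherwise, while
$D_i\cE_{\tau_i}$ keeps $w_A$ exactly when this minimum is attained at $i$. The
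minimum is exponential with parameter $|A|$. Hence, for bounded measurable $m$,
\begin{equation}
\label{main-f}
\bE_\tau\cE_t=P_t,\qquad \bE_\tau[d_i\mid\tau_i]=Z_i(\tau_i),\qquad
\bE_\tau\sum_im(\tau_i)d_i=\int_0^\infty m(t)\Delta P_tg\,dt .
\end{equation}
The representation of $P_t$ by conditional expectations goes back to \cite{P82}.
Martingales in a random order are the tool of Hyt\"onen and Naor \cite{HN}.

\begin{lem}
\label{LP}
Let $X$ be a UMD space, $1<p<\infty$, and $g:Q_n\to X$. Then
\begin{equation}
\label{vert}
\Big\|\sum_i\delta_iZ_i(\tau_i)\Big\|_p\le\beta^3\|g\|_p .
\end{equation}
If $s_j=\theta2^j$ with $\theta>0$, then for all finite sums and all signs
\begin{equation}
\label{hor}
\Big\|\sum_j\pm(P_{s_j}-P_{2s_j})g\Big\|_p\le\beta\|g\|_p .
\end{equation}
\end{lem}

\begin{proof}
The UMD property for fixed $\tau$ and $\delta$ gives
$\|\sum\delta_id_i\|_p\le\beta\|g\|_p$. Bourgain's vector valued Stein inequality
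\cite[Vol.~I, Section 4.2]{HNVW} says that
$$
\Big\|\sum_i\delta_i\bE[u_i\mid\mathcal F_i]\Big\|_p
\le\beta\Big\|\sum_i\delta_iu_i\Big\|_p
$$
for any monotone sequence of $\sigma$-algebras $\mathcal F_i$. For fixed $\eps$,
apply it first with $\mathcal F_i=\sigma(\tau_1,\dots,\tau_i)$ and then with
$\mathcal F_i=\sigma(\tau_i,\dots,\tau_n)$. The composition of these two
conditional expectations is $\bE[\,\cdot\mid\tau_i]$, so \eqref{main-f} gives
\eqref{vert}. For \eqref{hor}, use the last identity in \eqref{main-f} with
$m=\sum_j\pm1_{[s_j,2s_j)}$.
\end{proof}

\section{The estimates from above and from below}
\label{results}

Let $1<p<\infty$. In the terminology of Ivanisvili and Volberg \cite{IV}, the
\emph{Riesz estimate from above} is
\begin{equation}
\label{above}
\|\nabla f\|_p\le C\|\Delta^{1/2}f\|_p ,
\end{equation}
and the \emph{Riesz estimate from below} is
\begin{equation}
\label{below}
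\Big\|\sum_i\Delta^{-1/2}D_if_i\Big\|_p\le C\Big\|\sum_i\delta_iD_if_i\Big\|_p .
\end{equation}
The case $f_1=\dots=f_n=f$ of the latter reads
\begin{equation}
\label{below1}
\|\Delta^{1/2}f\|_p\le C\|\nabla f\|_p .
\end{equation}
We say that an estimate \emph{holds in $L^p(X)$} if it is valid for all $n$ and
all $X$-valued functions on $Q_n$, with $C=C(p,X)$.

A space has \emph{property $(\alpha)$} \cite{P78} if
$$
\Big\|\sum_{i,j}\delta_ir_jx_{ij}\Big\|_2\asymp
\Big\|\sum_{i,j}\delta_{ij}x_{ij}\Big\|_2
$$
for all finite arrays of vectors, where $\delta_i,r_j,\delta_{ij}$ are independent
Rademacher variables. Banach lattices of finite co-type, in particular UMD
lattices, have this property, and so do their subspaces
\cite[Vol.~II, Section 7.5]{HNVW}.

\begin{thm}
\label{thA}
Let $1<p<\infty$. If \eqref{above} holds in $L^p(X)$, then
\begin{equation}
\label{cond}
p\ge2,\qquad X\text{ is a UMD space},\qquad X\text{ has type }2 .
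\end{equation}
If $X$ is a Banach lattice or has property $(\alpha)$, then conversely
\eqref{cond} implies that \eqref{above} holds in $L^p(X)$.
\end{thm}

\begin{thm}
\label{thB}
Let $1<p<\infty$. If \eqref{below1} holds in $L^p(X)$, then $X$ is a UMD space.
If $X$ is a UMD space of co-type $2$ with property $(\alpha)$, then \eqref{below}
holds in $L^p(X)$.
\end{thm}

Property $(\alpha)$ plays no role in Gauss space, so one might expect to remove it
from both theorems. Our main result says that this is impossible.

\begin{thm}
\label{thC}
There is a UMD space $X$ of type $2$ such that, for every $1<p<\infty$,
\begin{enumerate}
\item the estimate from above \eqref{above} fails in $L^p(X)$;
\item the estimate from below \eqref{below1} fails in $L^p(X^*)$.
\end{enumerate}
Here $X^*$ is a UMD space of co-type $2$.
\end{thm}

\subsection{Comparison with earlier results}

For scalar functions and $p\ge2$, inequalities \eqref{above} and \eqref{below1}
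are due to Lust-Piquard \cite{LP}, see also \cite{ELP}. Lamberton's example in
\cite{LP} shows that \eqref{above} is false for $p<2$, so the first condition in
\eqref{cond} is known. Naor \cite{N} raised the problem of characterizing the
Banach spaces in which Lust-Piquard's inequality holds.

Ivanisvili and Volberg \cite[Section 7.2]{IV} present an example of van Handel:
\eqref{above} fails for $X=L^s$, $1<s<2$, even when $p\ge2$. Theorem \ref{thA}
identifies the obstruction there as the lack of type $2$. They also conjecture
\cite[Remark 6.2 and Section 8.2]{IV} that finite co-type suffices for
\eqref{below}. Theorem \ref{thC} shows that even UMD together with co-type $2$
does not suffice.

More recently, commutative proofs of the scalar estimate \eqref{above} were found
in \cite{DIPV,DE}, and its sharp fractional substitute for $p<2$ was proved in
\cite{XZ,JLZZ}. Chen and Dai \cite{CD} showed that type $2$ is necessary for a
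different estimate from below, with $(\sum\|D_if\|^2)^{1/2}$ in place of
$\nabla f$. As they point out, this does not decide \eqref{below1}.

\begin{rem}
Suppose that $\Delta^{-1/2}$ in \eqref{below} is replaced by $\Delta^{-a}$ with
$1/2<a\le1$. Then the estimate holds for $p\le2$ in every space of co-type $2$
\cite[Theorem 4.1]{IV}. So in this range our space $X^*$ fails only at the
end-point $a=1/2$.
\end{rem}

\subsection{Plan}
Section \ref{suff} derives the positive parts of Theorems \ref{thA} and \ref{thB}
from Lemma \ref{LP}. Section \ref{nec} proves the necessary conditions. Section
\ref{cex} proves Theorem \ref{thC} and can be read independently.

We use the following standard facts from \cite{HNVW}. The dual of a UMD space is
UMD. A UMD space $X$ is reflexive and $K$-convex; the latter means that the
$L^p(X)$ norm of a Rademacher sum is computed, up to a constant, by pairing with
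Rademacher sums in $L^{p'}(X^*)$. For such $X$, type $2$ and co-type $2$ are dual
to each other, and property $(\alpha)$ passes to $X^*$. Finally, $X$ is UMD if and
only if the conjugate function $u\mapsto\tilde u$ is bounded in $L^p(\bT;X)$ for
some, or equivalently all, $1<p<\infty$ (Burkholder, Bourgain \cite{B}).

\section{Corollaries from the formula}
\label{suff}

\subsection{A bilinear estimate}

\begin{prop}
\label{bil}
Let $Y$ be a UMD space of type $2$ with property $(\alpha)$, and let $1<q<\infty$.
Let $g:Q_n\to Y$ and $h_i:Q_n\to Y^*$, and define $Z_i$ by \eqref{Z}. Suppose that
functions $V_i(t):Q_n\to Y$, bounded and measurable in $t$, satisfy
\begin{equation}
\label{same}
\bE_\eps\la V_i(t),P_sh_i\ra=\bE_\eps\la Z_i(t),P_sh_i\ra,\qquad s,t>0 .
\end{equation}
Put $\mathcal V(\eps)=
\big(\bE_{\tau,\delta}\|\sum_i\delta_iV_i(\tau_i)(\eps)\|^2\big)^{1/2}$. Then
$$
\Big|\sum_i\bE\la D_i\Delta^{-1/2}g,h_i\ra\Big|
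\le C(q,Y)\,\|\mathcal V\|_q\,\Big\|\sum_i\delta_ih_i\Big\|_{q'} .
$$
\end{prop}

\begin{proof}
Let $A_s=s^{-1/2}\int_s^{2s}P_t\,dt$ and $B_s=P_s-P_{2s}$. On Walsh functions one
checks that
$$
\int_0^\infty A_sB_s\,\frac{ds}s=c\,\Delta^{-1/2},\qquad
c=\int_0^\infty v^{-3/2}(e^{-v}-e^{-2v})^2\,dv .
$$
Put $v_i(s)=s^{-1/2}\int_s^{2s}e^{-t}V_i(t)\,dt$ and $s_j=\theta2^j$. By
\eqref{same},
$$
c\sum_i\bE\la D_i\Delta^{-1/2}g,h_i\ra
=\int_1^2\sum_{j\in\mathbf Z}\sum_i\bE\la v_i(s_j),B_{s_j}h_i\ra\,
\frac{d\theta}\theta .
$$
Fix $\theta$ and restrict $j$ to a finite set. With $h=\sum\delta_ih_i$, the double
sum equals
$$
\bE\Big\la\sum_{i,j}\delta_ir_jv_i(s_j),\ \sum_jr_jB_{s_j}h\Big\ra .
$$
By \eqref{hor}, the second factor has $L^{q'}$ norm at most $C\|h\|_{q'}$. By
property $(\alpha)$ and the Kahane--Khintchine inequality, the $L^q(\delta,r)$ norm
of the first factor at a fixed point $\eps$ is at most
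\begin{equation}
\label{indep}
C\Big(\bE\Big\|\sum_{i,j}\delta_{ij}v_i(s_j)(\eps)\Big\|^2\Big)^{1/2}.
\end{equation}

We now use the following property of spaces of type $2$, see \cite{HJP} or
\cite[Vol.~II, Section 9.2]{HNVW}. If $\psi_m$ are orthogonal scalar random
variables with $\bE\psi_m^2\le1$, then every $U\in L^2(Y)$ satisfies
$$
\Big\|\sum_mr_m\bE[\psi_mU]\Big\|_2\le C\|U\|_2 .
$$
Take $U=\sum_i\delta_iV_i(\tau_i)(\eps)$ and
$\psi_{ij}=\delta_is_j^{-1/2}1_{[s_j,2s_j)}(\tau_i)$. Then
$\bE[\psi_{ij}U]=v_i(s_j)(\eps)$, so \eqref{indep} is at most $C\mathcal V(\eps)$.
H\"older's inequality finishes the proof.
\end{proof}

\subsection{The estimate from above}
Assume \eqref{cond} and property $(\alpha)$; for a lattice the latter follows from
\eqref{cond}. Apply Proposition \ref{bil} with $Y=X$, $q=p$ and $V_i=Z_i$. Since
$p\ge2$, inequality \eqref{vert} gives $\|\mathcal V\|_p\le\beta^3\|g\|_p$. Taking
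the supremum over $(h_i)$ and using $K$-convexity, we get
$\|\nabla\Delta^{-1/2}g\|_p\le C\|g\|_p$. For $g=\Delta^{1/2}f$ this is
\eqref{above}. \qed

\subsection{The estimate from below}
Let $X$ be a UMD space of co-type $2$ with property $(\alpha)$. Then Proposition
\ref{bil} applies with $Y=X^*$, $q=p'$ and $h_i=D_if_i$. Now $q$ may be smaller
than $2$. To deal with this we count each edge of the cube at only one of its ends,
as in Talagrand's one-sided gradient \cite{T}.

Let $g:Q_n\to Y$. Let $P_t^{(i)}$ be the heat semigroup in the variables other than
$\eps_i$, so that $Z_i(t)=D_iP^{(i)}_tg$. Put
$$
W_{i,t}=P_t^{(i)}\|g\|,\qquad V_i(t)=(1+\operatorname{sign}D_iW_{i,t})\,Z_i(t).
$$
The functions $Z_i(t)$, $P_sh_i$ and $\operatorname{sign}D_iW_{i,t}$ are all odd in
$\eps_i$. Therefore \eqref{same} holds.

If $V_i(t)(\eps)\ne0$, then $W_{i,t}(\eps^{(i)})\le W_{i,t}(\eps)$, and so
$$
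\|V_i(t)(\eps)\|\le W_{i,t}(\eps)+W_{i,t}(\eps^{(i)})\le2W_{i,t}(\eps)\le4g^*(\eps),
\qquad g^*:=\sup_tP_t\|g\| .
$$
By \eqref{main-f} and Doob's inequality, $\|g^*\|_q\le q'\|g\|_q$. For independent
random vectors $\xi_i$ of norm at most $b$, Hoffmann-J{\o}rgensen's inequality
\cite[Chapter 6]{LT} gives $\|\sum\xi_i\|_2\le C(\|\sum\xi_i\|_1+b)$. Together with
the contraction principle this yields
$$
\mathcal V(\eps)\le C\,\bE_{\tau,\delta}\Big\|\sum_i\delta_iZ_i(\tau_i)(\eps)\Big\|
+Cg^*(\eps).
$$
Hence $\|\mathcal V\|_q\le C\|g\|_q$ by \eqref{vert}. Proposition \ref{bil} now gives
$$
\Big|\bE\Big\la g,\sum_i\Delta^{-1/2}D_if_i\Big\ra\Big|
\le C\|g\|_{p'}\Big\|\sum_i\delta_iD_if_i\Big\|_p ,
$$
which is \eqref{below}. \qed

\section{Necessary assumptions on $X$}
\label{nec}

\subsection{Type $2$}
Assume \eqref{above}. We test it on functions of the syndrome of a Hamming code. Let
$n=2^d$, index the coordinates by $v\in\mathbf F_2^d$, and put
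$\sigma(\eps)=\sum_{v:\,\eps_v=-1}v$. Then $\sigma$ is uniformly distributed. Given
vectors $x_v\in X$, let $f=x_\sigma$. Since $2D_vf=x_\sigma-x_{\sigma+v}$, we have
$$
\Delta f=\frac n2(f-\bE f),\qquad
2\nabla f=\Big(\sum_v\delta_v\Big)x_\sigma-\sum_v\delta_vx_{\sigma+v}.
$$
In particular $\Delta^{1/2}f=\sqrt{n/2}\,(f-\bE f)$. So \eqref{above} implies
$$
\Big\|\sum_v\delta_vx_v\Big\|_p\le C'\sqrt n\,\Big(\frac1n\sum_v\|x_v\|^p\Big)^{1/p}.
$$
With one nonzero vector this recovers $p\ge2$. It also gives
$\bE\|\sum\delta_vx_v\|\le C'\sqrt{2N}$ for any $N$ vectors in the unit ball, after
we add zero vectors to reach a power of $2$.

It is known that this implies type $2$, see \cite{J}; we recall the argument. Scale
nonzero vectors $x_l$ so that $\|x_l\|\ge1$, and take $N_l=\lceil\|x_l\|^2\rceil$
copies of $x_l/\sqrt{N_l}$. Their Rademacher sum is $\sum\zeta_lx_l$, with
independent symmetric $\zeta_l$ and $\bE|\zeta_l|\ge1/\sqrt2$. By Jensen's
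inequality and the contraction principle,
$$
\bE\Big\|\sum_l\delta_lx_l\Big\|\le\sqrt2\,\bE\Big\|\sum_l\zeta_lx_l\Big\|
\le2\sqrt2\,C'\Big(\sum_l\|x_l\|^2\Big)^{1/2}.
$$

\subsection{The UMD property}
Assume \eqref{above} or \eqref{below1}. We transfer the estimate to the circle. Put
$\lambda=n^{1/4}$. For a fixed integer $m$ let
$$
\phi=m/\lambda,\qquad \chi_m(\eps)=\exp\Big(\ii\phi\sum_l\eps_l\Big)
=\prod_l(\cos\phi+\ii\eps_l\sin\phi).
$$
Then $D_l\chi_m=(\ii\eps_l\sin\phi\cos\phi+\sin^2\phi)\chi_m$. With
$S=n^{-1/2}\sum\delta_l\eps_l$, it follows that
$$
\lambda^{-1}\nabla\chi_m-\ii mS\chi_m\to0\quad\text{in every }L^q,\ q<\infty,
\quad\text{as }n\to\infty .
$$
The spectral measure of $\Delta$ at $\chi_m$ is binomial with parameters $n$ and
$\sin^2\phi$, and $n\sin^2\phi\sim m^2\lambda^2$. Hence
$\lambda^{-1}\Delta^{1/2}\chi_m-|m|\chi_m\to0$ in $L^2$. By the scalar case of
\eqref{below1}, this difference is bounded in every $L^q$, $2\le q<\infty$. So it
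tends to $0$ in $L^p$.

Let $u$ be an $X$-valued trigonometric polynomial and put
$f_\theta(\eps)=u(\theta+\lambda^{-1}\sum\eps_l)$. Take $L^p$ norms in $\eps$,
$\delta$ and $\theta\in\bT$. The two limits above give
$$
\lambda^{-1}\|\nabla f_\theta\|_p\to\|\gamma\|_p\|u'\|_{L^p(\bT;X)},\qquad
\lambda^{-1}\|\Delta^{1/2}f_\theta\|_p\to\|\tilde u'\|_{L^p(\bT;X)},
$$
where $\gamma$ is a standard Gaussian variable. Thus \eqref{above} gives
$\|v\|_p\le C\|\tilde v\|_p$, and \eqref{below1} gives $\|\tilde v\|_p\le C\|v\|_p$,
for all trigonometric polynomials $v$ of mean zero. Since $\tilde{\tilde v}=-v$, in
both cases the conjugate function is bounded and $X$ is a UMD space. This completes
the proofs of Theorems \ref{thA} and \ref{thB}. \qed

\section{Counterexample}
\label{cex}

Property $(\alpha)$ was used once, in \eqref{indep}. The gradient uses the same
signs $\delta_i$ at all frequencies $1/s_j$, and we replaced them by independent
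signs $\delta_{ij}$. We now build a norm that tells these two situations apart.

The building block is the map $y\mapsto e_y\in\ell^2(Q_k)$, the vector form of
Lamberton's function that also appears in \cite[Section 7.2]{IV}. Its values are
point masses, while its gradient writes the signs $\delta_i$ on the neighbours of
$y$. We define a polynomial that vanishes on point masses and reads off these signs,
wherever $y$ is. We then add up $J$ such polynomials, for very different $k$. Equal
signs reinforce each other in this sum. The main work is to show that the sum defines
a norm. Norms given by polynomials of a similar kind were studied by Hatami \cite{H}.

\subsection{A $6$-linear map}
Let $\Om=\{1,\dots,n\}$ with the uniform probability. Let $H_k=\ell^2(Q_k)$, with
counting measure, norm $|\cdot|$ and standard basis $(e_y)$. Put
$$
Y_k=L^{24}(\Om^k;H_k).
$$
An element $a\in Y_k$ assigns a vector $a_I\in H_k$ to each $I=(i_1,\dots,i_k)$. Let
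$S_k$ be the set of $6$-tuples $s=(s_1,\dots,s_6)$ of \emph{distinct} elements of
$\{1,\dots,k\}$, and write $I_s=(i_{s_1},\dots,i_{s_6})$. Define a $6$-linear map
$T_k:Y_k^6\to L^2(\Om^6)$ by
\begin{equation}
\label{Tk}
\la T_k(a^1,\dots,a^6),W\ra
=k^{-3}\,\bE_I\sum_{x\in Q_k}\sum_{s\in S_k}W(I_s)\prod_{l=1}^6a^l_I(x^{(s_l)}),
\qquad W\in L^2(\Om^6).
\end{equation}

\begin{lem}
\label{bounds}
For $T=T_k(a^1,\dots,a^6)$ we have
$$
\|T\|_2\le2\prod_l\|a^l\|_{L^{12}(H_k)},\qquad \|T\|_4\le2k^3\prod_l\|a^l\|_{Y_k}.
$$
If one of the six arguments is supported on at most $\eta^2k$ points of $Q_k$ for
every $I$, then $\|T\|_1\le2\eta\prod_l\|a^l\|_{Y_k}$.
\end{lem}

\begin{proof}
Put
$$
N_I(x)=\Big(\sum_{s\in S_k}\prod_la_I^l(x^{(s_l)})^2\Big)^{1/2},\qquad
\omega(I)=\Big(k^{-6}\sum_{s\in S_k}W(I_s)^2\Big)^{1/2}.
$$
By the Cauchy--Schwarz inequality in $s$,
\begin{equation}
\label{CS}
|\la T,W\ra|\le\bE_I\Big[\omega(I)\sum_xN_I(x)\Big].
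\end{equation}
Two distinct points of $Q_k$ have at most two common neighbours. Hence, for
$a,b\in H_k$,
\begin{equation}
\label{two}
\sum_xN_{a,b}(x)^2\le2|a|^2|b|^2,\qquad
N_{a,b}(x)^2:=\sum_{s\ne s'}a(x^{(s)})^2b(x^{(s')})^2 .
\end{equation}
Since $N_I\le N_{a^1_I,a^2_I}N_{a^3_I,a^4_I}|a_I^5||a_I^6|$, we get
$\sum_xN_I(x)\le2\prod_l|a^l_I|$. The first two bounds now follow from H\"older's
inequality, because $\|\omega\|_2\le\|W\|_2$ and $\|\omega\|_{4/3}\le k^3\|W\|_{4/3}$.

Under the support assumption, at most $\eta^2k^6$ tuples $s$ contribute to \eqref{Tk}
for each $(I,x)$. So for $|W|\le1$, inequality \eqref{CS} holds with $\eta$ in place
of $\omega(I)$.
\end{proof}

\subsection{Approximate positivity}
We shall show that $T_k(a,\dots,a)$ is a positive combination of tensors
$w^{\otimes6}$, up to an error that is small in $L^1$. For
$\nu\in\{1,\dots,6\}^6$ and functions $w^1,\dots,w^6$ on $\Om$, write
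$w^{\otimes\nu}=w^{\nu_1}\otimes\dots\otimes w^{\nu_6}$.

The next lemma is a finite de Finetti theorem. It is important that $k_0$ does not
depend on $n$. The proof adapts the entropy and conditioning argument of
\cite{RT,BH}.

\begin{lem}
\label{deF}
For $K,\eta>0$ there is $k_0$ such that the following holds for all $k\ge k_0$ and
all $n$. Let $u_s=(u_s^1,\dots,u_s^6):\Om^k\to[-K,K]^6$, $1\le s\le k$, be arbitrary
functions, and define $U_\nu\in L^2(\Om^6)$ by
$$
\la U_\nu,W\ra=\frac1{|S_k|}\sum_{s\in S_k}\bE_I\Big[W(I_s)\prod_lu^{\nu_l}_{s_l}(I)\Big].
$$
Then there are random functions $w^1,\dots,w^6:\Om\to[-K,K]$ such that
$\|U_\nu-\bE\,w^{\otimes\nu}\|_2\le\eta$ for all $\nu$.
\end{lem}

\begin{proof}
After rounding, we may assume that the $u_s$ take values in a finite set
$\Sigma\subset[-K,K]^6$ that depends only on $K$ and $\eta$. Put $L=\log|\Sigma|$.
Both $U_\nu$ and $\bE\,w^{\otimes\nu}$ are bounded pointwise by $K^6$, so it is enough
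to make their difference small in $L^1$.

Apply an independent uniform random permutation to the $k$ pairs $(i_s,u_s(I))$. We
obtain an exchangeable sequence $\xi_s=(\iota_s,z_s)\in\Om\times\Sigma$, in which
$\iota_1,\dots,\iota_k$ are independent and uniform. Moreover
\begin{equation}
\label{exch}
\la U_\nu,W\ra=\bE\Big[W(\iota_1,\dots,\iota_6)\prod_lz_l^{\nu_l}\Big].
\end{equation}
Consider the conditional Shannon entropies
$$
h_r=\mathrm H(\xi_{r+1}\mid\xi_1,\dots,\xi_r),\qquad
g_r=\mathrm H(\iota_{r+1}\mid\xi_1,\dots,\xi_r).
$$
By exchangeability $h_r$ is nonincreasing, and $g_r\le h_r\le\log n+L$. Subadditivity
gives
$$
k\log n=\mathrm H(\iota_1,\dots,\iota_k)\le r(\log n+L)+(k-r)g_r ,
$$
that is, $\log n-g_r\le rL/(k-r)$. In particular $|h_r-\log n|\le L$ for $r\le k/2$.
Let $R=\lfloor\sqrt k\rfloor$, with $k$ so large that $5R\le k/2$. Then some
$r\in\{0,5,\dots,5(R-1)\}$ satisfies
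\begin{equation}
\label{pig}
h_r-h_{r+5}\le2L/R,\qquad \log n-g_r\le10L/R .
\end{equation}

Condition on $\xi_1,\dots,\xi_r$. Let $\Pi$ be the conditional law of
$(\xi_{r+1},\dots,\xi_{r+6})$. Its six marginals are equal to the same measure $\pi$.
Let $\pi'$ be the measure on $\Om\times\Sigma$ under which $\iota$ is uniform and $z$
has the same law given $\iota$ as under $\pi$. (Where that law is undefined, choose it
arbitrarily.) The expected relative entropies are
$$
\bE\,\mathrm D(\Pi\,\|\,\pi^{\otimes6})=6h_r-(h_r+\dots+h_{r+5}),\qquad
\bE\,\mathrm D(\pi\,\|\,\pi')=\log n-g_r .
$$
By \eqref{pig}, both are at most $10L/R$. By Pinsker's inequality, the law $\bE\,\Pi$
of $(\xi_1,\dots,\xi_6)$ is within $C\sqrt{L/R}$ of $\bE\,(\pi')^{\otimes6}$ in total
variation. Put $w^l(i)=\bE_{\pi'}[z^l\mid\iota=i]$. Then \eqref{exch} gives
$\|U_\nu-\bE\,w^{\otimes\nu}\|_1\le CK^6\sqrt{L/R}$, which tends to $0$ as $k\to\infty$.
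\end{proof}

\begin{lem}
\label{dec}
For $K\ge1$ and $\eta>0$ there is $k_*(K,\eta)$ such that the following holds for all
$k\ge k_*$ and all $n$. Let $a^1,\dots,a^6$ lie in the unit ball of $Y_k$. Then there
is a finitely supported positive measure $\mu$ on $6$-tuples $w=(w^1,\dots,w^6)$ of
functions on $\Om$ such that, for every $\nu$,
$$
T_k(a^{\nu_1},\dots,a^{\nu_6})=\int w^{\otimes\nu}\,d\mu+R_\nu+R'_\nu,
$$
where $\|R'_\nu\|_2\le\eta$ and
\begin{equation}
\label{R}
\|R_\nu\|_1\le\frac{24}K,\qquad \|R_\nu\|_2\le4\prod_l\|a^{\nu_l}\|_{Y_k},\qquad
\|R_\nu\|_4\le4k^3 .
\end{equation}
\end{lem}

\begin{proof}
Let $b^l_I(y)=a^l_I(y)$ if $|a_I^l|\le K$ and $|a^l_I(y)|\le K^2k^{-1/2}$, and let
$b_I^l(y)=0$ otherwise. Put
$$
R_\nu=T_k(a^{\nu_1},\dots,a^{\nu_6})-T_k(b^{\nu_1},\dots,b^{\nu_6}).
$$
The last two bounds in \eqref{R} follow from Lemma \ref{bounds}. For the first one,
split $a^l-b^l$ into two parts. The part where $|a^l_I|>K$ has $L^{12}(H_k)$ norm at
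most $1/K$. The other part is supported on at most $k/K^2$ points for every $I$.
Replace the arguments $a$ by $b$ one at a time. By Lemma \ref{bounds}, each of the six
replacements costs at most $2/K+2/K$ in $L^1$.

It remains to approximate $T_k(b^{\nu_1},\dots,b^{\nu_6})$. Let
$$
\rho_I(x)=\max_l\Big(\sum_{s=1}^kb^l_I(x^{(s)})^2\Big)^{1/2}.
$$
Expanding the square and using \eqref{two}, we get
\begin{equation}
\label{rho}
\sum_x\rho_I(x)^4\le\sum_l\Big(k\sum_yb_I^l(y)^4+2|b^l_I|^4\Big)\le18K^6 .
\end{equation}
Choose $\lambda>0$ with $18K^6\lambda^2=\eta/2$. The quantity $N_I(x)$ in \eqref{CS} is
now at most $\rho_I(x)^6$. So by \eqref{CS} and \eqref{rho}, the pairs $(I,x)$ with
$\rho_I(x)\le\lambda$ contribute to \eqref{Tk} a function of $L^2$ norm at most
$\eta/2$.

For each $I$ there are at most $M=\lceil18K^6\lambda^{-4}\rceil$ other points $x$.
Enumerate them as $x_1(I),x_2(I),\dots$. For $m\le M$ put
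$$
u^l_{s,m}(I)=\sqrt k\;b^l_I\big(x_m(I)^{(s)}\big),
$$
and put $u^l_{s,m}(I)=0$ if there is no $m$-th point. These functions are bounded by
$K^2$. The remaining part of \eqref{Tk} equals $k^{-6}|S_k|\sum_{m\le M}U_{\nu,m}$,
where $U_{\nu,m}$ is built from $(u^l_{s,m})$ as in Lemma \ref{deF}. The number $M$
depends only on $K$ and $\eta$. Apply that lemma for each $m$ with accuracy
$\eta/(2M)$, and let $\mu$ be $k^{-6}|S_k|$ times the sum of the laws of the resulting
random tuples.
\end{proof}

\subsection{The norm}
Choose numbers $K_j\ge1$ and integers $k_j$ inductively, first $K_j$ and then $k_j$, so
that
\begin{equation}
\label{choice}
\Big(\frac{96}{K_j}\Big)^{1/2}\sum_{j'<j}4k_{j'}^3\le2^{-j},\qquad
k_j\ge\max\big(k_*(K_j,2^{-j}),\,10\cdot4^j\big).
\end{equation}
These choices do not depend on $n$. Fix $J$, and let
$\mathcal Y_J=Y_{k_1}\oplus\dots\oplus Y_{k_J}$. For $a=(a_j)\in\mathcal Y_J$ put
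$$
\|a\|_0=\Big(\sum_j\|a_j\|_{Y_{k_j}}^{12}\Big)^{1/12},\qquad
T(a^1,\dots,a^6)=\sum_{j=1}^JT_{k_j}(a^1_j,\dots,a^6_j)\in L^2(\Om^6),
$$
$$
[a]=\max\big(\|a\|_0,\ \|T(a,\dots,a)\|_2^{1/6}\big).
$$

\begin{prop}
\label{holder}
For all $J$ and $n$, we have $\|T(a^1,\dots,a^6)\|_2\le13\,[a^1]\cdots[a^6]$.
\end{prop}

\begin{proof}
We may assume that all $[a^l]\le1$. Apply Lemma \ref{dec} to $a_j^1,\dots,a_j^6$ with
$K=K_j$ and $\eta=2^{-j}$. This gives $\mu_j$, $R_{\nu,j}$ and $R'_{\nu,j}$.

The errors $R_{\nu,j}$ need not be small in $L^2$, but they are almost orthogonal.
Indeed, by \eqref{R},
$$
\|R_{\nu,j}\|_{4/3}\le\|R_{\nu,j}\|_1^{1/2}\|R_{\nu,j}\|_2^{1/2}\le(96/K_j)^{1/2}.
$$
The $L^4$ bound in \eqref{R} and \eqref{choice} then give
$\sum_{j'<j}|\la R_{\nu,j'},R_{\nu,j}\ra|\le2^{-j}$. By H\"older's inequality in $j$,
$$
\Big\|\sum_jR_{\nu,j}\Big\|_2^2\le16\sum_j\prod_l\|a_j^{\nu_l}\|^2+2
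\le16\prod_l\|a^{\nu_l}\|_0^2+2\le18 .
$$
Put $\mu=\sum_j\mu_j$ and $M_\nu=\int w^{\otimes\nu}d\mu$. We have shown that
\begin{equation}
\label{close}
\|T(a^{\nu_1},\dots,a^{\nu_6})-M_\nu\|_2\le\sqrt{18}+1\le6\qquad\text{for all }\nu .
\end{equation}
Taking $\nu=(l,\dots,l)$ we get $\|M_{(l,\dots,l)}\|_2\le7$. H\"older's inequality for
$\mu\otimes\mu$ gives
\begin{align*}
\|M_{(1,\dots,6)}\|_2^2&=\iint\prod_l\la w^l,v^l\ra\,d\mu(w)\,d\mu(v)\\
&\le\prod_l\Big(\iint\la w^l,v^l\ra^6\,d\mu(w)\,d\mu(v)\Big)^{1/6}
=\prod_l\|M_{(l,\dots,l)}\|_2^{1/3}\le49 .
\end{align*}
Now use \eqref{close} with $\nu=(1,\dots,6)$.
\end{proof}

Give $\mathcal Y_J$ the norm $\|\cdot\|$ whose unit ball is the convex hull of
$\{a:[a]\le1\}$. By Proposition \ref{holder} and multilinearity,
\begin{equation}
\label{norm}
\|a\|_0\le\|a\|\le[a],\qquad \|T(a^1,\dots,a^6)\|_2\le13\prod_l\|a^l\| .
\end{equation}

\subsection{Why is this a UMD space of type $2$?}

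\begin{prop}
\label{good}
The type $2$ constant of $\mathcal Y_J$, and the norm of the conjugate function in
$L^{12}(\bT;\mathcal Y_J)$, are bounded independently of $J$ and $n$.
\end{prop}

\begin{proof}
Both statements hold for $\|\cdot\|_0$, which is a norm of the form
$\ell^{12}(L^{24}(\ell^2))$. Consider the $12$-linear form
$$
\Phi(a^1,\dots,a^{12})=\la T(a^1,\dots,a^6),T(a^7,\dots,a^{12})\ra ,
$$
and write $\Phi(a)=\Phi(a,\dots,a)$. By \eqref{norm}, the form has norm at most $169$,
and
\begin{equation}
\label{poly}
\|a\|^{12}\le\|a\|_0^{12}+\Phi(a).
\end{equation}

Let $x_m\in\mathcal Y_J$. All the numbers $\bE[\delta_{m_1}\cdots\delta_{m_{12}}]$ are
nonnegative. Expanding $\Phi$ and using Khintchine's inequality, we therefore get
$$
\bE\,\Phi\Big(\sum_m\delta_mx_m\Big)\le169\,\bE\Big(\sum_m\delta_m\|x_m\|\Big)^{12}
\le C\Big(\sum_m\|x_m\|^2\Big)^6 .
$$
With \eqref{poly} this proves type $2$.

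For the conjugate function we use M.~Riesz's argument for even exponents \cite{R}. Let
$u$ be a $\mathcal Y_J$-valued trigonometric polynomial of mean zero with
$\|u\|_{12}=1$, and put $A=\|\tilde u\|_{12}$. Extend $\Phi$ to a complex multilinear
form. The function $u+\ii\tilde u$ has only positive frequencies, so
$\int_\bT\Phi(u+\ii\tilde u)=0$. In the expansion of this integral one term is
$\int_\bT\Phi(\tilde u)$, and all the others contain $u$. By \eqref{poly} and
H\"older's inequality,
$$
A^{12}\le C+\int_\bT\Phi(\tilde u)\le C+169\sum_{m=1}^{12}\binom{12}mA^{12-m}.
$$
Hence $A$ is bounded by an absolute constant.
\end{proof}

\subsection{The test functions}
For $z\in Q_n$ and $I\in\Om^k$, write $z_I=(z_{i_1},\dots,z_{i_k})\in Q_k$. Let $X_J$
be the subspace of all $a\in\mathcal Y_J$ such that each $a_j$ is a linear combination
of the functions $I\mapsto e_{z_I}$, $z\in Q_n$. Define $f:Q_n\to X_J$ and
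$g:Q_n\to X_J^*$ by
$$
f(\eps)_{j,I}=k_j^{-1/2}e_{\eps_I},\qquad
\la a,g(\eps)\ra=\sum_j\bE_I\la a_{j,I},f(\eps)_{j,I}\ra
=\sum_jk_j^{-1/2}\,\bE_I\,a_{j,I}(\eps_I).
$$

\begin{prop}
\label{test}
If $n$ is large enough in terms of $J$, then for all $\eps\in Q_n$ and $1<q<\infty$,
$$
\la\Delta^{1/2}f(\eps),\Delta^{1/2}g(\eps)\ra\ge\frac J4,\qquad
\|\Delta^{1/2}f(\eps)\|\le3J^{1/12},\qquad
\|\nabla g\|_q\le C_qJ^{5/6}.
$$
\end{prop}

\begin{proof}
Call $I\in\Om^k$ \emph{good} if its entries are distinct. The other $I$ have total
probability at most $k^2/n$. This tends to $0$ as $n\to\infty$, since $k_1,\dots,k_J$
are fixed.

\emph{The first two bounds.} Suppose that $I$ has $k'$ distinct entries. Then
$\eps\mapsto e_{\eps_I}$ depends on $k'$ variables. Its $2^{k'}$ Walsh coefficients
are orthogonal vectors of length $2^{-k'/2}$. Hence, for any function $m$,
$$
|m(\Delta)e_{\eps_I}|^2=\bE\,m(B)^2,
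$$
where $B$ is binomial with parameters $k'$ and $1/2$. In particular
$|\Delta^{1/2}e_{\eps_I}|^2=k'/2$. The pairing is therefore $\sum_j\bE_Ik'/(2k_j)$,
which is at least $J/4$ for large $n$.

For good $I$ we also get
$$
\big|k^{-1/2}\Delta^{1/2}e_{\eps_I}-2^{-1/2}e_{\eps_I}\big|^2
=\bE\big(\sqrt{B/k}-\sqrt{1/2}\big)^2\le2\operatorname{Var}(B/k)=\frac1{2k}.
$$
For the other $I$ the left hand side is at most $2$. So for large $n$ we have
$\Delta^{1/2}f(\eps)=b+c$, where $b_{j,I}=2^{-1/2}e_{\eps_I}$ and
$\|c_j\|_{Y_{k_j}}\le k_j^{-1/2}$. Each $b_{j,I}$ is a point mass, and the points
$x^{(s_l)}$ in \eqref{Tk} are distinct. Thus $T(b,\dots,b)=0$ and
$\|b\|\le J^{1/12}$. By Lemma \ref{bounds}, a vector whose only nonzero component is
$c_j$ has norm at most $2\|c_j\|_{Y_{k_j}}$. Hence $\|c\|\le2\sum_jk_j^{-1/2}\le2$.

\emph{The gradient of $g$.} Fix $\eps$, $\delta$ and $a\in X_J$ with $\|a\|\le1$. Write
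$y=\eps_I$. For good $I$, changing the sign of $\eps_{i_s}$ turns $y$ into $y^{(s)}$.
Therefore
\begin{equation}
\label{grad}
\la a,\nabla g(\eps,\delta)\ra=\sum_j\frac1{2\sqrt{k_j}}\sum_{s=1}^{k_j}
\bE_I\Big[\delta_{i_s}\big(a_{j,I}(y)-a_{j,I}(y^{(s)})\big)\Big]+\mathrm{err}.
\end{equation}
The error comes from those $I$ that are not good, and
$|\mathrm{err}|\le\sum_j2\sqrt{k_j}\,(k_j^2/n)^{1/2}\le1$ for large $n$.

For $z\in Q_n$, the number
$$
e_{z_I}(y)+e_{z_I}(y^{(s)})=\prod_{t\ne s}1_{\{z_{i_t}=\eps_{i_t}\}}
$$
does not depend on $i_s$. As $a\in X_J$, the same is true of
$a_{j,I}(y)+a_{j,I}(y^{(s)})$. Averaging this sum against $\delta_{i_s}$ thus produces
the factor $\bar\delta=\frac1n\sum_i\delta_i$. So \eqref{grad} gives
\begin{equation}
\label{grad2}
|\la a,\nabla g(\eps,\delta)\ra|\le\Big|\sum_j\varphi_j(a)\Big|
+|\bar\delta|\sum_j\sqrt{k_j}+1,
\end{equation}
where
$$
\varphi_j(a)=k_j^{-1/2}\,\bE_I\sum_{s=1}^{k_j}\delta_{i_s}a_{j,I}(y^{(s)}).
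$$

We express $\sum\varphi_j$ through $T$. Let $\kappa_j=|S_{k_j}|/k_j^6$, which lies in
$[1/2,1]$ because $k_j\ge40$. Define $G\in\mathcal Y_J$ by
$$
G_{j,I}=\kappa_j^{-1/5}k_j^{-1/2}\sum_{s=1}^{k_j}\delta_{i_s}e_{y^{(s)}} .
$$
Then $|G_{j,I}|\le2^{1/5}$, and Lemma \ref{bounds} gives $\|G\|\le[G]\le2J^{1/6}$.
Regard $\delta$ as a function on $\Om$, so that $\delta^{\otimes6}$ is a unit vector of
$L^2(\Om^6)$. A point $x\ne y$ has at most two neighbours in the support of $G_{j,I}$.
Hence only $x=y$ contributes to $T_{k_j}(a_j,G_j,\dots,G_j)$. Since $\delta_i^2=1$ and
there are $\kappa_jk_j^5$ tuples in $S_{k_j}$ with given $s_1$, we find
$$
\la T_{k_j}(a_j,G_j,\dots,G_j),\delta^{\otimes6}\ra=\varphi_j(a).
$$
The test function $\delta^{\otimes6}$ is the same for all $j$. So \eqref{norm} gives
$$
\Big|\sum_j\varphi_j(a)\Big|=|\la T(a,G,\dots,G),\delta^{\otimes6}\ra|
\le13\cdot2^5J^{5/6}.
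$$
Insert this in \eqref{grad2} and take the supremum over $a$. Since
$\|\bar\delta\|_q\le\sqrt{q/n}$, the third bound follows once
$\sqrt n\ge\sum_j\sqrt{k_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thC}}
For each $J$ fix $n$ as in Proposition \ref{test}, and let
$$
X=\Big(\bigoplus_{J\ge1}X_J\Big)_{\ell^{12}} .
$$
By Proposition \ref{good}, $X$ has type $2$ and the conjugate function is bounded in
$L^{12}(\bT;X)$. So $X$ is a UMD space, and $X^*$ is a UMD space of co-type $2$. These
two spaces contain $X_J$ and $X_J^*$, respectively, isometrically.

For the functions of Proposition \ref{test},
$$
\bE\la\nabla f,\nabla g\ra=\sum_i\bE\la D_if,D_ig\ra
=\bE\la\Delta^{1/2}f,\Delta^{1/2}g\ra\ge J/4 .
$$
H\"older's inequality in the first and in the last pairing gives
$$
\frac{\|\nabla f\|_p}{\|\Delta^{1/2}f\|_p}
\ge\frac J{4\|\nabla g\|_{p'}\|\Delta^{1/2}f\|_p},\qquad
\frac{\|\Delta^{1/2}g\|_p}{\|\nabla g\|_p}
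\ge\frac J{4\|\Delta^{1/2}f\|_{p'}\|\nabla g\|_p}.
$$
Both right hand sides are at least $c_pJ^{1-5/6-1/12}=c_pJ^{1/12}$. Letting
$J\to\infty$ proves the theorem. \qed

\begin{rem}
The UMD constant $\beta_{2,X}$ and the type $2$ constant can be made arbitrarily close
to $1$. Give $X_J$ also the Hilbert norm $(\sum_j\bE_I|a_{j,I}|^2)^{1/2}$. This norm
identifies $g$ with $f$, and it satisfies $\|\Delta^{1/2}f(\eps)\|\le\sqrt J$ and
$\|\nabla g\|_q\le C_q\sqrt J$. Complexify, and take the complex interpolation space
with weight $1-\theta$ on the Hilbert norm and weight $\theta>0$ on our norm. Its two
constants are at most $C^\theta$, and the product
$\|\Delta^{1/2}f\|_\infty\|\nabla g\|_q$ is at most $C_qJ^{1-\theta/12}$. The proof
above then applies to the $\ell^2$-sum of these spaces, regarded as a real space.
\end{rem}

\section{Open problems}

\subsection{Spaces without property $(\alpha)$}
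Which condition must be added to \eqref{cond} to characterize \eqref{above} in general?
It should allow the Schatten classes $S_p$, $2<p<\infty$. These lack property
$(\alpha)$, but Lust-Piquard's inequality for them is announced in \cite{N}. We also do
not know whether the validity of \eqref{above} for a given space can depend on
$p\in[2,\infty)$.

\subsection{Growth of the constant}
How fast can the best constant in \eqref{above} grow with $n$, for $p\ge2$ and a UMD
space of type $2$? In our example the frequencies $k_j$ are very far apart, so the
growth that we obtain is very slow.

\end{document}
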